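\documentclass[10pt]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cX{{\mathcal X}}
\def\cK{{\mathcal K}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\pb{\bar p}
\def\tr{\operatorname{tr}}
\def\KL{\operatorname{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Tree-SNE Tree ends in a dendrogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree-SNE stacks t-SNE embeddings whose tail parameter $\a$ decreases to $0$ and reads the stack as a hierarchical clustering. Kendrick studied the continuity of the stack and asked why and when it branches. We determine which hierarchy it computes. In every output dimension $d\geq2$, every local minimizer on $n$ points is a binary dendrogram with average-linkage heights, up to a relative error $O(n^5\a)$ in its affinities. For almost every dataset, at fixed perplexity and small $\a$, we find all local minimizers. None has finite size. Once infinitely magnified embeddings are admitted, there is exactly one for each binary tree without inversions. It lies on a line, has explicit gaps, and is analytic in $\a$. Under the original perplexity schedule of tree-SNE, all local minimizers display the same single-linkage hierarchy in the limit. The mechanism is an Earnshaw theorem for logarithmic interactions that holds in all dimensions $d\geq 2$ and fails on the line.
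\end{abstract}

\maketitle

\section{Introduction and Results}\label{sec:intro}

\subsection{The problem of hierarchy.}
The t-SNE method \cite{vdMH} turns a dataset into affinities $p_{ij}$ and looks for points $y_1,\ldots,y_n\in\R^d$ whose own affinities $q_{ij}$ are similar. The latter are computed from a kernel that decays like $r^{-2\a}$, where $\a=1$ is the standard choice. Kobak, Linderman, Steinerberger, Kluger and Berens \cite{KLSKB} observed that clusters break into meaningful subclusters when $\a$ is lowered. Robinson and Pierce-Hoffman \cite{RP} made this into a hierarchical clustering method, \emph{tree-SNE}: send $\a$ to $0$, start each optimisation from the previous embedding, and stack the resulting layers.

Kendrick \cite{Ken} studied the local continuation of a layer in $\a$ and left open why and when branches form. Continuity alone does not make a family of curves a tree, and the t-SNE loss makes no reference to trees. So one would like to know whether a hierarchy has to appear, how it is related to the data, and how much of it is due to the initialisation.

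\subsection{The problem of local minimizers.}
A layer is found by descent from the layer below it, so an answer has to cover every local minimizer of a non-convex loss. The known clustering guarantees \cite{LS,AHK,CM} concern the early exaggeration phase on clustered data. Other work treats the existence of a global minimizer \cite{JW}, its failure modes \cite{LM}, and large data limits \cite{CHMP}. Weinkove \cite{Wei} gave examples in which the gradient flow expands without bound, and Haridas and Murray \cite{HM} use symmetry to construct many critical points. We know of no earlier description of all local minimizers for general data, in any range of $\a$.

Two earlier results are closer to ours. For two clusters with constant within- and between-cluster affinities $p_w$ and $p_b$, embedded in enough dimensions to have zero loss, \cite{KLSKB} computed the separation ratio $(p_w/p_b)^{1/(2\a)}$. In work unrelated to t-SNE, Bonald and Charpentier \cite{BC} fitted dendrograms to weighted graphs in Kullback--Leibler divergence and found that the optimal heights are given by average linkage. We will see that the first formula holds at every node of a tree, and that the second objective gives the limiting values of t-SNE at its local minima.

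\subsection{Dendrograms.}
The \emph{average linkage} of disjoint nonempty sets $A,B$ is
\[
\pb(A,B)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}p_{ij}.
\]
In a binary tree with leaves $1,\ldots,n$, each node $v$ merges two clusters, and we write $\pb_v$ for their average linkage. The tree is \emph{monotone}, or free of inversions, if $\pb_v$ strictly decreases towards the root. An embedding $y$ also displays a binary tree $T(y)$, obtained by repeatedly merging the two nearest clusters in the picture.

A plot does not change when it is magnified. We therefore admit the limits of embeddings under infinite magnification, and call a local minimizer of the loss on this enlarged space a \emph{layer}. Every ordinary local minimizer is a layer. Precise definitions are in Section \ref{sec:prelims}.

\subsection{Main Result}

\begin{theorem*}[The Tree-SNE Tree ends in a dendrogram]
Let $d\geq2$.
\begin{enumerate}[label=\textup{(\arabic*)}]
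\item For all affinities and all $\a\leq c_dn^{-5}$, every layer satisfies $q_{ij}=(1+O(n^5\a))\,\pb_v$, where $v$ is the node of $T(y)$ that joins $i$ and $j$.
\item Fix a perplexity in $(2,n-1)$. For almost every dataset there is $\a_0>0$ such that, for $\a<\a_0$, the map $y\mapsto T(y)$ is a bijection from layers, up to similarity, to monotone trees. Each layer is infinitely magnified, lies on a line, and is analytic in $\a$. Up to a common factor and an exponentially small relative error, the gap at the node $v$ is $\pb_v^{\,-1/(2\a)}$.
\item If the perplexity follows the schedule of \cite{RP} and nearest neighbours are unique, then for small $\a$ every layer displays all single-linkage clusters of an explicit dissimilarity on the data.
\end{enumerate}
\end{theorem*}

By (2), a family of ordinary local minimizers at fixed perplexity almost never continues to $\a=0$, while the family of shapes exists on all of $(0,\a_0)$.

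The reason for branching is an instability. For small $\a$ the points interact through logarithmic potentials with signed couplings $p_{ij}-q_{ij}$. We prove that such a system has no stable equilibrium unless all couplings vanish. In the plane this is Earnshaw's classical argument \cite{Ear}, since $\log|x|$ is harmonic. For $d\geq3$ that argument fails, and fixed logarithmic sources can trap a particle \cite{BCD}. We replace it with a mean value property of linear maps conjugated by inversions. Now three clusters at comparable distances have almost equal $q$, so they are stable only if their average linkages almost agree. Otherwise two of them must be much closer to each other than to the third, and that is a branch.

The values of $\a$ in the theorem are far smaller than those used on large datasets, and we do not include exaggeration in the loss. For large clusters, however, the same instability gives an estimate that holds for all $\a\leq1$ with a constant independent of $n$ (Theorem \ref{thm:visible}).

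\subsection*{Organisation.}
Section \ref{sec:prelims} fixes the definitions. We prove (1) in Section \ref{sec:tree} and (2) in Section \ref{sec:class}. Section \ref{sec:examples} contains (3), a counterexample for $d=1$, and an application to UMAP.

\section{Preliminaries}\label{sec:prelims}

Throughout, $n\geq3$ and $0<\a\leq1$. We write $y_{ij}=y_i-y_j$, and similarly for other vectors indexed by the points. A sum without a range is over ordered pairs $i\neq j$. The letter $C$ denotes constants that depend only on $d$.

\subsection{T-SNE}
For data $x_1,\ldots,x_n\in\R^D$, put
\[
p_{j|i}=\frac{\exp(-|x_{ij}|^2/\sigma_i^2)}{\sum_{k\neq i}\exp(-|x_{ik}|^2/\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.
\]
Each $\sigma_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log\cP$, where $\cP$ is the \emph{perplexity}. Unless the data are mentioned, $P=(p_{ij})$ may be any symmetric array of positive numbers with sum $1$.

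The output kernel of \cite{YKXO,KLSKB,RP} is $K_\a(r)=(1+r^2/\a)^{-\a}$.\footnote{The displayed definition in \cite{Ken} has $r^{2/\a}$ in place of $r^2/\a$. The gradient and the Gaussian limit stated there are those of the kernel used here.} More generally, for $\tau\geq0$ let
\[
\lambda_{ij}=(\tau+|y_{ij}|^2)^{1/2},\qquad Z=\sum\lambda_{ij}^{-2\a},\qquad q(r)=\frac{(\tau+r^2)^{-\a}}{Z},\qquad q_{ij}=q(|y_{ij}|).
\]
The loss is
\[
\cL_\a(\tau,y)=\KL(P\|Q)=\sum p_{ij}\log p_{ij}+2\a\sum p_{ij}\log\lambda_{ij}+\log Z,
\]
defined on $\cX=\{(\tau,y):\tau\geq0\text{ and all }\lambda_{ij}>0\}$. It is invariant under \emph{similarities}, that is, under isometries of $\R^d$ and the scalings $(\tau,y)\mapsto(\kappa^2\tau,\kappa y)$. The \emph{ordinary} loss, with kernel $K_\a$, is the slice $\tau=\a$. Every configuration with $\tau>0$ can be scaled into this slice. The value $\cL_\a(0,y)$ is the limit of the ordinary loss of $\kappa y$ as $\kappa\to\infty$. Such limiting shapes appear in \cite{Wei}.

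\subsection{Tree-SNE}
Tree-SNE lowers $\a$ geometrically and initialises each optimisation at the previous output. In \cite{RP} the perplexity is lowered as well, according to $\cP(\a)=\cP_0^{\,\a}$. A \emph{layer} is a local minimizer of $\cL_\a$ on $\cX$. A configuration $(\tau,y)$ is \emph{stable} if the gradient of $\cL_\a$ in $y$ vanishes and the Hessian in $y$ is positive semidefinite. Layers are stable.

Put
\[
c_{ij}=p_{ij}-q_{ij},\qquad s_{ij}=\frac{\tau}{\lambda_{ij}^2},\qquad h_\tau(x)=\frac{I}{\tau+|x|^2}-\frac{2xx^\top}{(\tau+|x|^2)^2}.
\]
We write $c(A,B)=\sum_{i\in A,j\in B}c_{ij}$ and $h[w]=w^\top hw$. Differentiating $\cL_\a/(2\a)$ along $y+tV$ shows that a stable configuration satisfies, for all $V\in\R^{nd}$,
\begin{gather}
\sum c_{ij}\frac{y_{ij}\cdot V_{ij}}{\lambda_{ij}^2}=0,\label{eq:first}\\
\sum c_{ij}h_\tau(y_{ij})[V_{ij}]+2\a\operatorname{Var}_Q\Big(\frac{y_{ij}\cdot V_{ij}}{\lambda_{ij}^2}\Big)\geq0.\label{eq:exact}
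\end{gather}
In particular,
\begin{equation}\label{eq:second}
G(V):=\sum c_{ij}h_\tau(y_{ij})[V_{ij}]+2\a\sum q_{ij}\frac{|V_{ij}|^2}{\lambda_{ij}^2}\geq0.
\end{equation}
The normalisation of $P$ and $Q$, and \eqref{eq:first} with $V=y$, give
\begin{equation}\label{eq:virial}
\sum c_{ij}=0,\qquad\sum c_{ij}s_{ij}=0.
\end{equation}

\subsection{Trees}
Trees are rooted and binary, with leaves $1,\ldots,n$. A \emph{node} is an internal vertex. We identify a node $v$ with its set of leaves and write $v=A_v\cup B_v$ for the split into its children, so $\pb_v=\pb(A_v,B_v)$. The smallest node containing $i$ and $j$ is $i\wedge j$. A tree $T$ defines the probability distribution $P_T=(\pb_{i\wedge j})$ on pairs.

To construct $T(y)$, start from singletons and go through the pairs in order of increasing $|y_{ij}|$, breaking ties arbitrarily. Whenever a pair lies in two different clusters, merge them. We call this pair the \emph{edge} of the new node $v$ and denote its length by $R_v$. The edges form a spanning tree of the points, and $R_v$ does not decrease towards the root. Each of $A_v$ and $B_v$ is at distance at least $R_v$ from its complement, and $v$ has diameter at most $nR_v$.

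More generally, let $\Lambda\geq1$. Two disjoint sets $A,B$ are \emph{$\Lambda$-visible} in a configuration if, for some $R>0$, each is at distance at least $R$ from its complement and $A\cup B$ has diameter at most $\Lambda R$.

\section{Proof of Tree Structure}\label{sec:tree}

We begin with the precise form of part (1) of the main result.

\begin{theorem}[Layers are dendrograms]\label{thm:tree}
Let $d\geq2$. There is a constant $C_0=C_0(d)$ with the following property. If $C_0n^5\a\leq1/2$, then for every $P$, every stable configuration, every node $v$ of $T(y)$, and all $i\in A_v$, $j\in B_v$,
\[
\Big|\frac{\pb_v}{q(R_v)}-1\Big|\leq C_0n^5\a\qquad\text{and}\qquad\Big|\frac{q_{ij}}{q(R_v)}-1\Big|\leq C_0n^5\a.
\]
\end{theorem}

\subsection{An Earnshaw Theorem}
The main tool is the following lemma. Its first step averages the second variation over a family of deformations, an idea familiar from Lawson and Simons \cite{LaS}. In this subsection the $c_{ij}$ are arbitrary, sums run over ordered pairs with $z_i\neq z_j$, and $V_{ij}=V(z_i)-V(z_j)$.

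\begin{lemma}\label{lem:earnshaw}
Let $d\geq2$ and $z_1,\ldots,z_n\in\R^d$. Let $c_{ij}\in\R$ and $e_{ij}\geq0$ be symmetric, and put $\eta=\sum e_{ij}$. Suppose that every $V:\R^d\to\R^d$ satisfies
\begin{gather}
\Big|\sum c_{ij}\frac{z_{ij}\cdot V_{ij}}{|z_{ij}|^2}\Big|\leq\sum e_{ij}\frac{|V_{ij}|}{|z_{ij}|},\label{eq:hypa}\\
H(V):=\sum c_{ij}h_0(z_{ij})[V_{ij}]+\sum e_{ij}\frac{|V_{ij}|^2}{|z_{ij}|^2}\geq0.\label{eq:hypb}
\end{gather}
If $A,B$ are $\Lambda$-visible in $z$, then
\[
|c(A,B)|\leq C\Lambda^2\min(|A|,\Lambda^d)\min(|B|,\Lambda^d)\,\eta.
\]
\end{lemma}

Taking $e_{ij}=0$ and singletons $A,B$, we see that $\sum c_{ij}\log|z_{ij}|$ has no local minimum at distinct points unless all $c_{ij}$ vanish.

\begin{proof}
\emph{Step 1: a mean value property.} For a $d\times d$ matrix $M$ let
\[
W_M(x)=\frac{x\cdot Mx}{|x|^2}\,x,\qquad W_M(0)=0.
\]
We claim that
\begin{equation}\label{eq:W}
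H\big(W_M(\cdot-w)\big)\leq C\|M\|^2\eta\qquad\text{for all }M\text{ and all }w\in\R^d.
\end{equation}
The hypotheses are translation invariant, so we may take $w=0$.

Let $S$ be uniformly distributed on the Frobenius unit sphere of the traceless symmetric matrices. By rotation invariance, $m(t)=\E\log|e^{tS}x|$ is the same for all unit vectors $x$, and $m(0)=m'(0)=0$. The linear maps $L_t=e^{-m(t)}e^{tS}$ satisfy $\E\log|L_tx|=\log|x|$. Let $\iota(x)=x/|x|^2$ and $J_t=\iota\circ L_t\circ\iota$, with $J_t(0)=0$. Since $|\iota x-\iota x'|=|x-x'|/(|x||x'|)$,
\[
|J_tx-J_tx'|=\frac{|L_t(\iota x-\iota x')|}{|L_t\iota x|\,|L_t\iota x'|},\qquad |J_tx|=\frac1{|L_t\iota x|}\qquad(x,x'\neq0).
\]
So both $\Psi_t=L_t$ and $\Psi_t=J_t$ satisfy
\begin{equation}\label{eq:mean}
\E\log|\Psi_tx-\Psi_tx'|=\log|x-x'|\qquad\text{for all }x\neq x'.
\end{equation}
Let $V$ and $V'$ be the first and second $t$-derivatives of $\Psi_t$ at $t=0$. These fields are homogeneous of degree one and smooth away from the origin, uniformly in $S$. Hence they are $C$-Lipschitz. Differentiating \eqref{eq:mean} twice gives
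\[
\E\Big(h_0(z_{ij})[V_{ij}]+\frac{z_{ij}\cdot V'_{ij}}{|z_{ij}|^2}\Big)=0.
\]
Multiply by $c_{ij}$, sum, and apply \eqref{eq:hypa} to $V'$. This yields $\E H(V)\leq C\eta$.

For $L_t$ we have $V(x)=Sx$, and for $J_t$ we have $V(x)=Sx-2W_S(x)$. As $H^{1/2}$ is a seminorm, $\E H(W_S)\leq C\eta$. The maximum of a nonnegative quadratic form on a sphere is at most the dimension times its average, so \eqref{eq:W} holds for traceless symmetric $M$. If $M$ is antisymmetric, then $W_M=0$. Finally, $W_I(x)=x$, and $H(W_I)=\eta-\sum c_{ij}\leq2\eta$ by \eqref{eq:hypa}. This proves \eqref{eq:W}.

\emph{Step 2: these fields generate all others.} We claim that
\begin{equation}\label{eq:U}
H(U)^{1/2}\leq C\eta^{1/2}\,\|(1-\Delta)^dU\|_{L^1}\qquad\text{for all }U\in C_c^\infty(\R^d,\R^d).
\end{equation}
Let $N(x)=xx^\top/|x|^2$, with entries $x_a\partial_b\log|x|$. Away from the origin, the Fourier transform of $\log|x|$ is $-\gamma_d|\xi|^{-d}$ with $\gamma_d>0$. Therefore, for $\xi\neq0$,
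\[
\widehat N(\xi)=\gamma_d|\xi|^{-d}\big(I-d\,N(\xi)\big),\qquad\widehat N(\xi)^{-1}=\gamma_d^{-1}|\xi|^{d}\Big(I-\frac d{d-1}N(\xi)\Big).
\]
The inverse exists because $d\neq1$. Split the symbol $(1+|\xi|^2)^{-d}\widehat N(\xi)^{-1}$ by a smooth dyadic partition of unity, and let $k_l$ be the inverse transform of the piece at $|\xi|\asymp2^l$, $l\in\mathbb Z$. By scaling, $\|k_l\|_{L^1}\leq C2^{-d|l|}$. Differentiating $k_l$ multiplies this bound by $C2^l$, and a weight $|x|$ multiplies it by $C2^{-l}$. So $k=\sum_lk_l$ satisfies $(1+|x|)(|k|+|\nabla k|)\in L^1$.

Put $f=k*(1-\Delta)^dU$. The function $N*k_l*(1-\Delta)^dU$ is the $l$-th dyadic piece of $U$. Since $N$ is bounded and $\widehat U$ is integrable, we may sum over $l$ to get $U=N*f$. Next, $\sum_a\partial_a(x_aN(x))=d\,N(x)$, and $W_M(x)=N(x)Mx$. An integration by parts gives
\[
U(x)=\frac1d\int W_{Df(w)}(x-w)\,dw,
\]
where $Df$ is the Jacobian of $f$. We have $\|Df\|_{L^1}\leq C\|(1-\Delta)^dU\|_{L^1}$, so \eqref{eq:U} follows from \eqref{eq:W} and the triangle inequality for $H^{1/2}$.

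\emph{Step 3: reading off $c(A,B)$.} Translate and rescale so that $R=1$ and a point of $A$ is at the origin. Choose a smooth $\chi_A$ that equals $1$ at the points of $A$, is supported within distance $1/2$ of them, and has derivatives of order at most $2d$ bounded by $C$. A mollified indicator function will do. It vanishes at all other $z_i$, and its support has volume at most $C\min(|A|,\Lambda^d)$. Choose $\chi_B$ likewise.

The inverse of $h_0(x)$ is the polynomial $|x|^2I-2xx^\top$. Expanding into monomials,
\[
h_0(x-x')^{-1}=\sum_\mu f_\mu(x)g_\mu(x')^\top,
\]
with at most $C$ pairs of polynomial vector fields and $\deg f_\mu+\deg g_\mu=2$. Thus
\[
\sum_\mu f_\mu(x)^\top h_0(x-x')g_\mu(x')=d,\qquad\sum_\mu\frac{f_\mu(x)\cdot g_\mu(x')}{|x-x'|^2}=d-2.
\]
Let $H(\cdot,\cdot)$ be the bilinear form of $H$. Only pairs with one point in $A$ and one in $B$ contribute to $H(\chi_Af_\mu,\chi_Bg_\mu)$, so
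\[
\sum_\mu H(\chi_Af_\mu,\chi_Bg_\mu)=-2d\,c(A,B)-2(d-2)\sum_{i\in A,\,j\in B}e_{ij}.
\]
By \eqref{eq:U}, $H(\chi_Af_\mu)^{1/2}\leq C\eta^{1/2}\Lambda^{\deg f_\mu}\min(|A|,\Lambda^d)$, and similarly for $B$. The Cauchy--Schwarz inequality for $H$ completes the proof.
\end{proof}

\subsection{Visible Clusters}
The lemma already gives an estimate that is independent of $n$. Let $\theta=\sum q_{ij}s_{ij}$. This number can be computed from the embedding. It measures the share of $Q$ carried by pairs at distance of order $\sqrt\tau$ or less, and it vanishes if $\tau=0$.

\begin{theorem}\label{thm:visible}
Let $d\geq2$. For all $n$, $P$ and $\a$, any $\Lambda$-visible sets in a stable configuration satisfy
\[
\Big|\sum_{i\in A,\,j\in B}(p_{ij}-q_{ij})\Big|\leq C\Lambda^{2d+2}(\a+\theta).
\]
\end{theorem}

\begin{proof}
For $x\neq0$ and $s=\tau/(\tau+|x|^2)$,
\begin{equation}\label{eq:compare}
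\Big|\frac{x}{\tau+|x|^2}-\frac x{|x|^2}\Big|=\frac s{|x|},\qquad\|h_\tau(x)-h_0(x)\|\leq\frac{5s}{|x|^2}.
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, Lemma \ref{lem:earnshaw} applies with $z=y$ and $e_{ij}=2\a q_{ij}+5s_{ij}|c_{ij}|$. By \eqref{eq:virial}, $\sum|c_{ij}|s_{ij}\leq\sum(p_{ij}+q_{ij})s_{ij}=2\theta$, so $\eta\leq2\a+10\theta$.
\end{proof}

Suppose that $A,B,B'$ are pairwise $\Lambda$-visible and that each contains a fixed fraction of the points. The $q_{ij}$ between them are $O(n^{-2})$ and agree up to a factor $1+O(\a)$. The theorem then gives $n^2|\pb(A,B)-\pb(A,B')|=O(\a+\theta)$. So three large separated clusters can remain at comparable distances only while $\a+\theta$ exceeds a constant multiple of this contrast.

\subsection{Proof of Theorem \ref{thm:tree}.}
To reach every node we must remove $\theta$, and we must make the error relative to $q(R_v)$, which can be arbitrarily small. The next lemma deals with $\theta$.

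\begin{lemma}\label{lem:core}
If $d\geq2$, every stable configuration satisfies $\sum|c_{ij}|s_{ij}\leq2dn\a$.
\end{lemma}

\begin{proof}
There is nothing to prove if $\tau=0$, so let $\tau=1$. Then $G(V)=\sum g_{ij}[V_{ij}]$ with $g_{ij}=c_{ij}h_1(y_{ij})+2\a q_{ij}s_{ij}I$. The matrix of $G$ has off-diagonal blocks $G_{ij}=-2g_{ij}$ and trace $2\sum\tr g_{ij}$. A direct computation gives
\[
\tr h_1(y_{ij})+h_1(y_{ij})[y_{ij}]=(d+1)s_{ij}-1.
\]
Hence, by \eqref{eq:virial},
\[
\tfrac12\tr G+G(y)=2\a\sum q_{ij}(ds_{ij}+1-s_{ij})\leq2d\a.
\]
Since $G$ is positive semidefinite, $\tr G\leq4d\a$ and $\|G_{ij}\|\leq\frac12(\tr G_{ii}+\tr G_{jj})$. It follows that $\sum\|g_{ij}\|\leq2d(n-1)\a$. A nonzero vector orthogonal to $y_{ij}$ is an eigenvector of $g_{ij}$ with eigenvalue $(c_{ij}+2\a q_{ij})s_{ij}$. Thus $\sum|c_{ij}|s_{ij}\leq2d(n-1)\a+2\a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
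We may assume that $n^5\a$ is below a small constant. Write $A,B,R$ for $A_v,B_v,R_v$. For $i\in A$ and $j\in B$ we have $R\leq|y_{ij}|\leq nR$, so $n^{-2\a}q(R)\leq q_{ij}\leq q(R)$. This gives the second inequality. For the first it now suffices to show
\begin{equation}\label{eq:goal}
|c(A,B)|\leq Cn^5\a\,|A||B|\,q(R).
\end{equation}
If $R=0$, then $s_{ij}=1$ on $A\times B$, and \eqref{eq:goal} follows from Lemma \ref{lem:core} and $1=\sum q_{ij}\leq n^2q(0)$.

Let $R>0$. One of the intervals $(\a^{k+1}R,\a^kR)$ with $0\leq k<n^2$ contains none of the distances $|y_{ij}|$. Put $\rho=\a^kR$. Call a pair \emph{near} if $|y_{ij}|\leq\a\rho$ and \emph{far} if $|y_{ij}|\geq\rho$. Nearness is an equivalence relation because $2\a<1$. Choose a representative of each class, and let $z_i$ be the position of the representative of $i$. Then $z_i\neq z_j$ exactly for far pairs, and these satisfy $|z_{ij}-y_{ij}|\leq2\a|y_{ij}|$. The sets $A$ and $B$ are unions of classes, so they are $n$-visible in $z$. Also,
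\[
q(\rho)\leq\a^{-2\a n^2}q(R)\leq2q(R),\qquad\text{and so}\qquad\sum_{\rm far}q_{ij}\leq2n^2q(R).
\]
We claim that
\begin{equation}\label{eq:far}
\sum_{\rm far}p_{ij}\leq Cn^2q(R),\qquad\sum_{\rm far}|c_{ij}|s_{ij}\leq Cn^3\a\,q(R).
\end{equation}
If $\tau\geq\a\rho^2$, then $q(0)\leq(1+1/\a)^\a q(\rho)\leq4q(R)$. Hence $1\leq4n^2q(R)$, and \eqref{eq:far} follows from $\sum p_{ij}=1$ and Lemma \ref{lem:core}. If $\tau<\a\rho^2$, then $s_{ij}\leq\a$ for far pairs. Take $V=z$ in \eqref{eq:first}. The factor $y_{ij}\cdot z_{ij}/\lambda_{ij}^2$ vanishes for near pairs and lies in $[1/2,2]$ for far pairs. So $\sum_{\rm far}p_{ij}\leq4\sum_{\rm far}q_{ij}$, and \eqref{eq:far} follows again.

Now use \eqref{eq:first} and \eqref{eq:second} with $V_i=V(z_i)$, so that near pairs drop out. For far pairs apply \eqref{eq:compare} and replace $y_{ij}$ by $z_{ij}$. We obtain \eqref{eq:hypa} and \eqref{eq:hypb} with
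\[
e_{ij}=C\big(\a q_{ij}+(\a+s_{ij})|c_{ij}|\big).
\]
By \eqref{eq:far}, $\eta\leq Cn^3\a\,q(R)$. Lemma \ref{lem:earnshaw} with $\Lambda=n$ gives \eqref{eq:goal}.
\end{proof}

\section{Proof of the Classification}\label{sec:class}

In this section $P$ is fixed and satisfies the following condition.

\begin{assumption}\label{ass:generic}
Different unordered pairs $\{A,B\}$ of disjoint nonempty sets have different average linkages $\pb(A,B)$.
\end{assumption}

Let $v$ be a node with parent $u$ and sibling $v'=u\setminus v$. We name the children of $v$ so that $\pb(A_v,v')>\pb(B_v,v')$. The \emph{canonical order} of the leaves is the one in which every node is an interval and $A_v$ always lies between $B_v$ and $v'$. It is unique up to reversal. Its $n-1$ gaps correspond to the $n-1$ nodes, the gap at $v$ being the one between $A_v$ and $B_v$.

\begin{theorem}[Classification of layers]\label{thm:class}
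Let $d\geq2$ and let $P$ satisfy Assumption \ref{ass:generic}. There are $\a_0,\gamma>0$ and $r_0<1$ such that the following hold for $0<\a<\a_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each monotone tree $T$ there is, up to similarity, exactly one layer $y_T(\a)$ that displays $T$. There are no other stable configurations.
\item The layer $y_T(\a)$ has $\tau=0$, and its points lie on a line in the canonical order. Suitably normalised, it is real analytic in $\a\in(0,\a_0)$ and has gaps
\[
R_v=\pb_v^{\,-1/(2\a)}\big(1+O(e^{-\gamma/\a})\big).
\]
Its loss is $\KL(P\|P_T)+O(e^{-\gamma/\a})$.
\item Let $r_0\a\leq\a'\leq\a$. Consider a continuous path in $\cX$ that starts at $y_T(\a)$ and along which $\cL_{\a'}$ does not increase. Modulo similarities, its only possible stable limit point is $y_T(\a')$.
\end{enumerate}
\end{theorem}

Part (iii) says that tree-SNE, run by continuous descent with a fine enough geometric schedule, keeps the same tree once $\a<\a_0$. Part (ii) locates the branches. If $u$ is the parent of $v$, then $R_u/R_v$ reaches a large value $\Lambda$ at $\a\sim\log(\pb_v/\pb_u)/(2\log\Lambda)$. The limiting loss $\KL(P\|P_T)$ is the objective of \cite{BC} with a uniform prior.

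\subsection{A Discussion of Assumption \ref{ass:generic}}
The perplexity calibration restricts which arrays $P$ can occur, so we check the assumption at the level of the data.

\begin{lemma}\label{lem:generic}
Let $n\geq4$, $D\geq1$ and $2<\cP<n-1$. Assumption \ref{ass:generic} holds for Lebesgue almost every dataset in $\R^{nD}$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of datasets in which no point is equidistant from three others. Its complement is algebraic of codimension at least two, so $\mathcal D$ is open, connected and of full measure. On $\mathcal D$ the entropy of $p_{\cdot|i}$ has negative derivative in $\sigma_i^{-2}$, and it decreases from $\log(n-1)$ to a limit that is at most $\log2$. By the implicit function theorem, $P$ is real analytic on $\mathcal D$.

Each difference $\pb(A,B)-\pb(A',B')$ is a nonzero linear functional of $P$, and there are finitely many of them. By analyticity it suffices to show that the arrays $P$ arising from $\mathcal D$ span all symmetric arrays. Their span is invariant under relabelling. The symmetric arrays form the sum of three non-isomorphic irreducible representations of $S_n$. So every proper invariant subspace lies in one of three spaces: arrays with sum zero, arrays with constant row sums, or arrays of the form $f_i+f_j$.

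No $P$ has sum zero. If $x_i$ is a distant outlier, then $p_{i|j}<1/(n-1)$ for all $j$, and the $i$-th row sum is less than $1/n$. If the points are almost equally spaced along a line, a term by term comparison gives $p_{12}+p_{n-1,n}>p_{1,n-1}+p_{2n}$, which excludes the form $f_i+f_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}.}
Asymptotic notation refers to $\a\to0$ and is uniform over stable configurations. Implied constants may depend on $P$ and $d$, and $\gamma>0$ may decrease from line to line. In Steps 1--3, $(\tau,y)$ is stable and $T=T(y)$. Put $\omega_{ij}=c_{ij}/\lambda_{ij}^2$, so that \eqref{eq:first} reads
\begin{equation}\label{eq:force}
\sum_{j\neq i}\omega_{ij}y_{ij}=0\qquad\text{for each }i.
\end{equation}

\emph{Step 1: the scales separate.} Let $v$ be a node with parent $u$ and sibling $v'$. Since $q(R_v)\geq q(R_u)$, Theorem \ref{thm:tree} gives $\pb_v\geq\pb_u-O(\a)$. These two numbers are distinct, so $\pb_v>\pb_u$ for small $\a$. Thus $T$ is monotone, and
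\[
\frac{\tau+R_v^2}{\tau+R_u^2}=\Big(\frac{q(R_u)}{q(R_v)}\Big)^{1/\a}\leq e^{-\gamma/\a}.
\]
In particular $R_u>0$, $\tau=o(R_u^2)$, and both children of $u$ have diameter $o(R_u)$.

Whenever we consider $v$, we place the origin at the end of its edge that lies in $B_v$. Let $\nu_v$ be the unit vector along the edge of $u$, pointing from $v$ to $v'$. For $i\in v$ we have
\begin{equation}\label{eq:outside}
\begin{aligned}
&y_j=R_u(\nu_v+o(1)),&&\omega_{ij}=(c_{ij}+o(1))R_u^{-2}&&\text{if }j\in v',\\
&|y_j|/R_u\to\infty,&&\omega_{ij}=O(|y_j|^{-2})&&\text{if }j\notin u.
\end{aligned}
\end{equation}
By Theorem \ref{thm:tree},
\begin{equation}\label{eq:delta}
c(A_v,v')=\delta_v+o(1),\qquad\delta_v:=|A_v||v'|\big(\pb(A_v,v')-\pb_u\big)>0.
\end{equation}
Here $\delta_v$ is positive because $\pb_u$ is a strict convex combination of $\pb(A_v,v')$ and $\pb(B_v,v')$.

If $R_v=0$, summing \eqref{eq:force} over $i\in A_v$ gives $\delta_v\nu_v=o(1)$, which is impossible. So every edge has positive length. Let $\hat e_v$ be the unit vector along the edge of $v$, pointing from $B_v$ to $A_v$. Then $\nu_v=\pm\hat e_u$, and
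\begin{equation}\label{eq:inside}
y_i=R_v(\hat e_v+o(1))\ \text{ for }i\in A_v,\qquad y_i=o(R_v)\ \text{ for }i\in B_v.
\end{equation}

\emph{Step 2: the points are exactly collinear.} Let $w$ be a unit vector orthogonal to the edge of the root, and let $m=\max_v|w\cdot\hat e_v|$. Fix a node $v$ other than the root, with the origin as above, and put $f_i=w\cdot y_i$. The path from the origin to $y_j$ in the spanning tree consists of edges of length at most $|y_j|$. Summing along such paths gives $|f_j|\leq nm|y_j|$ for all $j$, and more precisely
\[
f_i=\begin{cases}R_v\big(w\cdot\hat e_v+o(1)m\big),&i\in A_v,\\ R_v\,o(1)m,&i\in B_v,\\ R_u\big(w\cdot\nu_v+o(1)m\big),&i\in v'.\end{cases}
\]
Equation \eqref{eq:force} holds for $f$ as well as for $y$. Hence $\sum_{j\neq i}\omega_{ij}(f_iy_j-f_jy_i)=0$ for each $i$. When we sum over $i\in v$, the terms with $j\in v$ cancel, and we get the balance of torques
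\[
\sum_{i\in v,\ j\notin v}\omega_{ij}(f_iy_j-f_jy_i)=0.
\]
By \eqref{eq:outside} and \eqref{eq:inside}, the terms with $j\notin u$ or $i\in B_v$ are $o(1)mR_v/R_u$. We evaluate the remaining terms using \eqref{eq:delta} and divide by $R_v/R_u$ to find
\[
\delta_v\big((w\cdot\hat e_v)\nu_v-(w\cdot\nu_v)\hat e_v\big)=o(1)m.
\]
Thus $|w\cdot\hat e_v|\leq|w\cdot\hat e_u|+o(1)m$. Induction from the root gives $m\leq o(1)m$, so $m=0$. As $w$ was arbitrary, all edges are parallel and the points lie on a line.

\emph{Step 3: $\tau=0$ and the order is canonical.} Take $w$ orthogonal to the line and $V_i=f_iw$, where now $f\in\R^n$ is arbitrary. The variance in \eqref{eq:exact} vanishes, so
\[
\Omega(f):=\tfrac12\sum\omega_{ij}(f_i-f_j)^2\geq0.
\]
If $\tau>0$, then $\tr\Omega=\sum\omega_{ij}=\tau^{-1}\sum c_{ij}s_{ij}=0$ by \eqref{eq:virial}. This forces $\Omega=0$, so all $c_{ij}$ vanish, contradicting \eqref{eq:delta}. Hence $\tau=0$.

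Identify the line with $\R$. Each node is an interval of points, since its diameter is smaller than its distance from the rest. For a node $v$ other than the root, let $f_i=y_i$ on $v$ and $f_i=0$ elsewhere. By \eqref{eq:force}--\eqref{eq:inside},
\[
0\leq\Omega(f)=\sum_{i\in v,\ j\notin v}\omega_{ij}y_iy_j=\frac{R_v}{R_u}\big(\delta_v\hat e_v\nu_v+o(1)\big).
\]
So $\hat e_v=\nu_v$, which says that $A_v$ lies between $B_v$ and $v'$.

\emph{Step 4: uniqueness.} Fix a monotone tree $T$. Consider the collinear configurations with $\tau=0$, the canonical order, and gaps $e^{t_v/(2\a)}$. Let $t_v^*=-\log\pb_v$, and fix the scale by setting $t_{\rm root}=t^*_{\rm root}$. In this hyperplane choose a closed ball $\mathcal B$ around $t^*$ on which $t_u>t_v$ whenever $u$ is the parent of $v$.

The distance $|y_{ij}|$ is the gap at $i\wedge j$ plus the gaps at some of its descendants. So $2\a\log|y_{ij}|=t_{i\wedge j}+O(e^{-\gamma/\a})$ in $C^2(\mathcal B)$. With $N_v=2|A_v||B_v|$, it follows that $\cL_\a=\Phi+O(e^{-\gamma/\a})$ in $C^2(\mathcal B)$, where
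\[
\Phi(t)=\sum p_{ij}\log p_{ij}+\sum_vN_v\pb_vt_v+\log\sum_vN_ve^{-t_v}.
\]
Since $\sum_vN_v\pb_v=1$, the point $t^*$ is critical for $\Phi$, and $\Phi(t^*)=\KL(P\|P_T)$. The Hessian of $\Phi$ is a variance, so it is positive definite on the hyperplane. Hence, for small $\a$, $\cL_\a$ is uniformly convex on $\mathcal B$ and has exactly one critical point $t(\a)$ there. It satisfies $t(\a)=t^*+O(e^{-\gamma/\a})$, and it is analytic in $\a$ by the implicit function theorem. Call the corresponding configuration $y_T(\a)$. It has the properties in (ii).

By Steps 1--3, a stable configuration that displays $T$ is similar to a member of this family. By Theorem \ref{thm:tree} it has $t=t^*+O(\a)\in\mathcal B$. It is therefore $y_T(\a)$.

\emph{Step 5: existence and persistence.} Let $T$ be monotone. Choose $\e>0$ with $3\e<\log(\pb_v/\pb_u)$ for every node $v$ with parent $u$, and let
\[
\cK_\a=\big\{(\tau,y)\in\cX:\ |\log(q_{ij}/\pb_{i\wedge j})|\leq\e\text{ for all }i\neq j\big\}.
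\]
For each $\a$ the ratios of the $\lambda_{ij}$ are bounded on $\cK_\a$, so this set is compact modulo similarities. On $\cK_\a$ we have $\lambda_{ij}\leq e^{-\e/(2\a)}\lambda_{kl}$ whenever $i\wedge j$ is a proper descendant of $k\wedge l$. So $T(y)=T$. Since $|\lambda_{ij}-\lambda_{i'j}|\leq\lambda_{ii'}$, it also follows that $\log q_{ij}$ is constant up to $o(1)$ on each block $A_v\times B_v$. As $P$ and $P_T$ give each block the same mass,
\[
\cL_\a=\KL(P\|P_T)+\KL(P_T\|Q)+o(1)\qquad\text{uniformly on }\cK_\a.
\]
By Pinsker's inequality there is $\beta>0$, independent of small $\a$, such that $\cL_\a\geq\KL(P\|P_T)+\beta$ wherever one of the inequalities defining $\cK_\a$ is an equality. By Step 4, $y_T(\a)$ lies in $\cK_\a$ and has loss $\KL(P\|P_T)+o(1)$. So all the inequalities are strict at a minimizer over $\cK_\a$. Such a minimizer is a layer, and by Step 4 it is $y_T(\a)$. This proves (i) and (ii).

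For the parameter $\a'$, the configuration $y_T(\a)$ has coordinates $(\a'/\a)t(\a)$, up to an additive constant. If $r_0$ is close to $1$ and $\a_0$ is small, it lies in $\cK_{\a'}$ and has loss less than $\KL(P\|P_T)+\beta$. A path of non-increasing loss then cannot leave $\cK_{\a'}$, whose only stable configuration is $y_T(\a')$. This proves (iii).\qed

\begin{cor}
In the setting of Theorem \ref{thm:class}, the ordinary t-SNE loss on $\R^{nd}$ has no local minimizer for $\a<\a_0$. From almost every initialisation, the diameter tends to infinity along its gradient flow.
\end{cor}

\begin{proof}
No configuration with $\tau>0$ is stable, so the Hessian has a negative eigenvalue at every critical point. The flow is complete, as the gradient is bounded, and it preserves the centre of mass. If the diameter does not tend to infinity, the trajectory has an accumulation point. Since the loss is analytic, the trajectory then converges to a critical point \cite{Loj}. For a $C^1$ diffeomorphism, the orbits that converge to fixed points with an eigenvalue of modulus greater than $1$ start in a null set \cite{Lee}. Apply this to the time-one map of the flow.
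\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Three Points}
Let $d\geq2$, and let $p_{12}>p_{13}>p_{23}$ satisfy Assumption \ref{ass:generic}. The tree that first merges $1$ and $2$ is monotone. In its layer, $y_1$ lies between $y_2$ and $y_3$, and
\[
\frac{|y_{13}|}{|y_{12}|}\sim\Big(\frac{2p_{12}}{p_{13}+p_{23}}\Big)^{1/(2\a)}.
\]
For small $\a$ there is a second layer, which first merges $1$ and $3$, exactly when $2p_{13}>p_{12}+p_{23}$. There is never a third. So for fixed affinities the initialisation can affect the final tree.

\subsection{Separated Clusters and the Original Schedule}
Some branches are common to all layers. Let $m_{ij}$ be the maximum, over all paths from $i$ to $j$, of the smallest affinity along the path. These are the merge heights of single linkage \cite{CaM}.

\begin{prop}\label{prop:single}
In the setting of Theorem \ref{thm:tree}, $n^{-2}m_{ij}\leq q_{ij}\leq2m_{ij}$ for all $i\neq j$.
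\end{prop}

\begin{proof}
Let $v=i\wedge j$. Every path from $i$ to $j$ has a step $(k,l)$ with $u:=k\wedge l\supseteq v$. By Theorem \ref{thm:tree},
\[
p_{kl}\leq\tfrac14n^2\pb_u\leq\tfrac12n^2q(R_u)\leq\tfrac12n^2q(R_v)\leq n^2q_{ij}.
\]
For the upper bound, let $S$ be the set of points that can be reached from $i$ through affinities greater than $m_{ij}$. Then $j\notin S$. Let $w\subseteq v$ be a minimal node that meets both $S$ and its complement. One child of $w$ lies in $S$ and the other lies outside, so $\pb_w\leq m_{ij}$. Hence $q_{ij}\leq q(R_v)\leq q(R_w)\leq2m_{ij}$.
\end{proof}

Suppose that a set is connected through affinities more than $2n^2$ times as large as any affinity leaving it. By the proposition its diameter is less than its distance from the rest, so it is a cluster of $T(y)$ in every layer. Any nested family of such sets is therefore recovered, whatever the initialisation.

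The schedule of \cite{RP} produces this separation automatically. Let $D_i<D_i'$ be the two smallest squared distances from $x_i$ to the other points, and put
\[
\Delta_{j|i}=\frac{|x_{ij}|^2-D_i}{D_i'-D_i},\qquad\Delta_{ij}=\min(\Delta_{j|i},\Delta_{i|j}).
\]
Let $\Delta^*_{ij}$ be the minimum, over all paths from $i$ to $j$, of the largest $\Delta_{kl}$ along the path. The \emph{single-linkage clusters} of $\Delta$ are the classes of the relations $\Delta^*_{ij}\leq t$, $t\geq0$.

\begin{theorem}\label{thm:schedule}
Let $d\geq2$, let every data point have a unique nearest neighbour, and let $\cP(\a)=\cP_0^{\,\a}$ with $\cP_0>1$. As $\a\to0$, uniformly over stable configurations,
\[
q_{ij}=\a^{\Delta^*_{ij}+o(1)}.
\]
For small $\a$, every single-linkage cluster of $\Delta$ is a cluster of $T(y)$ in every layer.
\end{theorem}

\begin{proof}
Put $\e_i=\exp(-(D_i'-D_i)/\sigma_i^2)$. Then $p_{j|i}$ is proportional to $\e_i^{\Delta_{j|i}}$. One exponent is $0$, and the smallest of the others is $1$. The entropy $\a\log\cP_0$ tends to $0$, so $\e_i\to0$ and $\a\asymp\e_i\log(1/\e_i)$. Thus $\e_i=\a^{1+o(1)}$, which gives $p_{ij}=\a^{\Delta_{ij}+o(1)}$ and $m_{ij}=\a^{\Delta^*_{ij}+o(1)}$. Proposition \ref{prop:single} is uniform in $P$, so the formula for $q_{ij}$ follows. If $S$ is a single-linkage cluster, $i,j,k\in S$ and $l\notin S$, then $\Delta^*_{ij}<\Delta^*_{kl}$. Hence $|y_{ij}|<|y_{kl}|$ for small $\a$.
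\end{proof}

\subsection{Embeddings in One Dimension}
Although the layers in Theorem \ref{thm:class} lie on a line, the second dimension is needed. Without it a point can be trapped between two others that both repel it.

\begin{prop}
Theorem \ref{thm:tree} is false for $d=1$.
\end{prop}

\begin{proof}
Let $n=4$, $p_{12}=\frac{10}{50}$, $p_{14}=p_{24}=\frac6{50}$ and $p_{13}=p_{23}=p_{34}=\frac1{50}$. Normalise $y_1=0$ and $\tau+y_2^2=1$. Write $y_4=e^{t/(2\a)}$ and $y_3=\kappa y_4$, with $t\in[1,2]$ and $\kappa\in[\frac12,\frac56]$. Uniformly on this compact set,
\[
\cL_\a=\text{const}+\tfrac35t+\log(2+10e^{-t})+4\a\Big(\frac1{50}-\frac{e^{-t}}{2+10e^{-t}}\Big)\log\big(\kappa^2(1-\kappa)\big)+O(\a^2).
\]
At a minimizer over the set, the terms of order one force $t\to\log(10/3)$. The large bracket then tends to $-\frac2{50}$, and comparison with $\kappa=2/3$ at the same $t$ gives $\kappa\to2/3$. Both limits are interior, so the minimizer is a layer for small $\a$. Its tree has the node $\{3,4\}$, but $q_{34}\to\frac3{50}=3p_{34}$.
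\end{proof}

This is consistent with the experiments in \cite{RP}, where lowering $\a$ alone revealed subclusters in two dimensions and did not in one. Tree-SNE was run there with exaggeration, so the comparison is only suggestive.

\subsection{UMAP}
Kendrick also asked about other attraction-repulsion methods. Lemma \ref{lem:earnshaw} applies directly to the cross-entropy loss of UMAP \cite{MHM},
\[
-\sum\big(a_{ij}\log w_{ij}+g_{ij}\log(1-w_{ij})\big),\qquad w_{ij}=(1+|y_{ij}|^{2b})^{-1},
\]
with symmetric weights $a_{ij}\geq0$ and $g_{ij}>0$. Put $c_{ij}=a_{ij}-(a_{ij}+g_{ij})w_{ij}$ and $e_{ij}=2b(a_{ij}+g_{ij})w_{ij}(1-w_{ij})$. The first two derivatives of the $ij$ term with respect to $\log|y_{ij}|$ are $2bc_{ij}$ and $2be_{ij}$. So \eqref{eq:hypa} and \eqref{eq:hypb} hold at any local minimizer. Stationarity under dilation gives $\sum c_{ij}=0$, and hence $\eta\leq2b\sum a_{ij}$. For $d\geq2$, all $\Lambda$-visible sets therefore satisfy
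\[
\Big|\sum_{i\in A,\,j\in B}\big(a_{ij}-(a_{ij}+g_{ij})w_{ij}\big)\Big|\leq C\Lambda^{2d+2}\,b\sum a_{ij}.
\]
This is the analogue of Theorem \ref{thm:visible}, with the tail exponent $b$ in the role of $\a$.

\section{Conclusion}
In dimension at least two, tree-SNE branches because a mismatch between the affinities of visible clusters is unstable under nearly logarithmic forces. For generic fixed affinities, the possible outcomes are exactly the monotone average-linkage trees. Under the original perplexity schedule, every outcome refines a single-linkage hierarchy determined by the data. Two questions remain.
\begin{enumerate}
\item We have not optimised the factor $n^5$ in Theorem \ref{thm:tree}. Does its conclusion hold for most pairs when $\a$ is only small compared with $1/\log n$?
\item Exaggeration multiplies the attraction by a constant and destroys the identity $\sum c_{ij}=0$ used in Lemma \ref{lem:core}. Which hierarchy does exaggerated tree-SNE compute?
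\end{enumerate}

\end{document}
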